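# Latent Factor Analysis with Few or No Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when latent factors can be recovered from a panel whose loadings change freely between periods. Suppose $L$ instruments are observed and the first $M$ cross-sectional moments of the loadings and errors are stable. Then $K$ factors are generically identified, up to rotation, when $LM>K$. Instrumented principal component analysis is the case $M=1$. With no instrument but a constant, $K+1$ moments suffice, even if all loadings are redrawn every period. The threshold is sharp: when $L<K$ and power-law tails leave $LM\le K$, the entire distribution of the data can fail to identify the factors. Above the threshold, least squares is $\sqrt N$-consistent and asymptotically normal with no restriction on $T/N$. In long panels, a refinement is as efficient as maximum likelihood with the loading distribution known.

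**Keywords:** Latent Factors, Time-Varying Loadings, Instruments, Order Condition, Adaptive Estimation

# 1 Introduction

A factor model explains many series through their loadings on a few common shocks. When loadings move over time they outnumber the observations, and the model is empty until something about them is held fixed. Principal components (Bai, 2003) and its local versions (Su and Wang, 2017) require each individual's loadings to be constant or to move slowly. The instrumented principal component analysis (IPCA) of Kelly, Pruitt, and Su (2020) lets them move freely, but requires observed characteristics to predict them in as many directions as there are factors.[1] Both approaches miss a factor whose loadings are neither persistent nor predictable.

This paper shows that such factors can be recovered, and finds the boundary at which recovery fails. For individuals $i=1,\dots,N$ and periods $t=1,\dots,T$, the IPCA model is

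$$x_{i,t}=\beta_{i,t}f_t+\mu_{i,t},\qquad \beta_{i,t}=c_{i,t}\Gamma+\eta_{i,t}, \tag{1}$$

with $K$ latent factors $f_t$ and $L$ instruments $c_{i,t}$. Regressing $x_{i,t}$ on $c_{i,t}$ in one cross section gives $\Gamma f_t$. These coefficients trace out a linear space over time, and the factors are its coordinates. This requires $L\ge K$.

We also regress $x_{i,t}^2,\dots,x_{i,t}^M$ on $c_{i,t}$. If the higher moments of the loadings and errors are stable in the same sense as their mean, the $LM$ coefficients are unknown polynomials in $f_t$. When $LM>K$, they trace out a curved surface. A surface has many nonlinear coordinate systems, so it is not evident that it determines the factors. We show that generically only one of them, up to rotation, is compatible with a linear factor model. For example, with $c_{i,t}=1$, the histories of the cross-sectional mean, variance, and skewness identify two factors.

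[1] Fan et al. (2016) and Choi and Yuan (2025) impose the same kind of requirement.

**Identification** Theorem 1 gives a rank condition for identification. It holds generically under the order condition $LM>K$.

A cross-sectional distribution contains much more than its moments, so one might expect a better method to beat this condition. Theorem 2 shows that none can. When power-law tails leave too few moments, we distort the factors nonlinearly and adjust the loading density so that the data have exactly the same distribution. Thus the tails of the data determine how many instruments are needed.

Each cross section is a projection of the loading distribution along an unknown direction, so the closest earlier work is in tomography. Goncharov (1988) uses moments to find unknown viewing directions, and Basu and Bresler (2000) prove uniqueness in the plane. Panaretos (2009) and Balanov et al. (2026) work with uniformly distributed views. Yao et al. (2024) recover a generic noiseless low-rank matrix whose columns have been shuffled. In econometrics, non-normality has substituted for instruments since Reiersøl (1950). Bonhomme and Robin (2009) use it for constant loadings, while Beran and Hall (1992) treat random coefficients on observed regressors. Here the regressors are latent and of any dimension, and the error may depend on the loadings.

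**Asymptotic Results** Fitting the surface by least squares estimates each factor at the rate $\sqrt N$ that IPCA attains with a full set of instruments (Theorem 3). A refinement attains the variance of maximum likelihood with the loading distribution known, even when the identifying sample moments have infinite variance (Theorem 4).

Together these give an all-or-nothing result (Theorem 5). Below the threshold, no amount of data identifies the factors. Above it, in a long enough panel, ignorance of the loading distribution generically costs nothing to first order.

**Outline** Section 2 states the assumptions and Section 3 studies identification. Section 4 defines the estimators and Section 5 gives their asymptotics. Section 6 concludes. Proofs are in the Appendix.

# 2 The Data Generating Process

## 2.1 Stochastic Panels

We use the following features of the stochastic panels of Kelly et al. (2020). The panel is stationary over time. Conditional on the $\sigma$-algebra $\mathfrak F$ of aggregate events, individual histories are i.i.d. The factors are $\mathfrak F$-measurable and ergodic.

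Write $b_{i,t}=(\mu_{i,t},\beta_{i,t})$ and $v(f)=(1,f^\top)^\top$, so that $x_{i,t}=b_{i,t}v(f_t)$. We do not restrict the mean of $\mu_{i,t}$. A *rotation* is therefore an invertible affine map $\phi(f)=Rf+a$.

## 2.2 Assumptions

### 2.2.1 Assumptions for Identification

**Assumption A** (Stable Moments)**.** *The instruments are bounded, $\Omega_t=\mathbb E[c_{i,t}^\top c_{i,t}|\mathfrak F]\succeq\epsilon\mathbb I$ for some $\epsilon>0$, and $\mathbb E\|b_{i,t}\|^M<\infty$. For each monomial $b^a$ of degree $1,\dots,M$, the coefficient $\Omega_t^{-1}\mathbb E[c_{i,t}^\top b_{i,t}^a|\mathfrak F]$ is a constant.*

For $M=1$ this is the IPCA restriction with an intercept. Its last requirement holds whenever the cross-sectional law of $(c_{i,t},b_{i,t})$ is fixed, however individuals move within that law.

Stack the population regression coefficients $\theta_{t,m}=\Omega_t^{-1}\mathbb E[c_{i,t}^\top x_{i,t}^m|\mathfrak F]$ for $m=1,\dots,M$. Expanding the power gives

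$$\theta_t=p(f_t)\in\mathbb R^{LM}. \tag{2}$$

Here $p_j$ is a polynomial of degree at most $d_j$, the power that coordinate $j$ comes from. Let $\mathcal P$ be the vector space of real polynomial maps with these degree bounds. Let $\bar p_j$ be the part of $p_j$ of degree exactly $d_j$. It is a regression coefficient of $(\beta_{i,t}f)^{d_j}$ and does not involve $\mu_{i,t}$.

**Assumption B** (Rank)**.** *On $\mathbb C^K$:*

1. *$\bar p(z)=0$ only if $z=0$.*
2. *At some $z^*$, the Jacobian $\nabla\bar p(z^*)$ has rank $K$, and $\bar p(z)=\bar p(z^*)$ only if $z=z^*$.*
3. *The $K\times K$ minors of $\nabla\bar p$ have no nonconstant common factor.*

For $M=1$, Assumption B says that $\Gamma$ has rank $K$. In general, B(1)–(2) say that the moment equations would determine a typical factor value if the loading moments were known. B(3) is used only for rates.

**Assumption C** (Factor Variation)**.** *For every $n$, $(f_1,\dots,f_n)$ has a density.*

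### 2.2.2 Assumptions for Asymptotic Normality

**Assumption D** (Compactness)**.** *The factors lie in a known compact convex set $\Psi$, and $p$ lies in a known compact set $\mathcal Q\subset\mathcal P$.*

Let $\zeta_{i,t}$ stack the vectors $\Omega_t^{-1}c_{i,t}^\top(x_{i,t}^m-c_{i,t}\theta_{t,m})$.

**Assumption E** (Moments and Dependence)**.** (1) $\mathbb E\|b_{i,t}\|^{2M}<\infty$. (2) $T^{-2}\sum_{t,s\le T}\mathbb E\big\|\mathbb E[\zeta_{i,t}\zeta_{i,s}^\top|\mathfrak F]\big\|\to0$.

The efficiency result replaces Assumption E with the following.

**Assumption F** (Stable Distribution)**.**

1. *The processes $(c_{i,t},b_{i,t})_t$ are i.i.d. across $i$ and independent of $\mathfrak F$. They and $(f_t)$ have summable strong mixing coefficients.*
2. *$M\ge2$, $\mathbb E\|b_{i,t}\|^{M+\delta}<\infty$ for some $\delta>0$, and $f_t$ has a continuous density.*
3. *The law $P_f$ of $(c,bv(f))$ is differentiable in quadratic mean in $f$, with score $\ell_f$ and information $I(f)$.*

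# 3 Identification

## 3.1 Sufficiency of the Rank Condition

**Theorem 1** (Identification)**.** *Under Assumptions A, B(1)–(2), and C, the following holds almost surely. If a model satisfying Assumption A with $K'\le K$ factors $f_t'$ generates the same sequence $\{\theta_t\}$, then $K'=K$ and $f_t=\phi(f_t')$ for all $t$, for a single rotation $\phi$.*

The idea is that two polynomial descriptions of the surface differ by a rational change of variables. An $m$th moment has degree at most $m$ in either description. The change of variables therefore has no poles and grows at most linearly, so it is affine.[2]

[2] The proof applies to any statistics that are polynomial in $f_t$. With $c_{i,t}=1$, for instance, odd cumulants allow an additional independent symmetric error whose law changes arbitrarily over time, provided its moments exist.

**Corollary 1** (Loading Distribution)**.** *Suppose in addition that the cross-sectional law of $(c,b)$ is fixed and that $\mathbb Ee^{\epsilon\|b\|}<\infty$ for some $\epsilon>0$. Among $K$-factor models with a fixed law, that law is identified up to the same rotation.*

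In particular, the distribution of $\eta_{i,t}$, which IPCA leaves in the error, is identified.

## 3.2 Generic and Specific Cases

**Proposition 1** (When the Rank Condition Holds)**.**

(a) *If $LM>K$, Assumption B holds for every $\bar p$ outside a proper algebraic subset of the space of coefficients.*

(b) *Let $c_{i,t}=1$ and let $\beta_{i,t}$ have a fixed law. Then B(1)–(2) hold for all large $M$ in each of two cases:*

- *(i) The coordinates of $\beta$ are independent, bounded, and asymmetric, and no two have the same law up to an affine change.*
- *(ii) $\beta$ takes finitely many values, these span $\mathbb R^K$, and $\beta R$ has the law of $\beta$ only for $R=\mathbb I$.*

## 3.3 Necessity of the Order Condition

Let $\alpha>1$ be a non-integer and put $\langle b\rangle=(1+\|b\|^2)^{1/2}$. A *group model with tail index $\alpha$* is defined as follows. The instruments indicate one of $L$ groups, each of positive probability. The pairs $(c_{i,t},b_{i,t})$ are i.i.d. over $i$ and $t$ and independent of $\mathfrak F$. In each group, $b$ has its own smooth density $g$, with

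$$|\partial^ag(b)|\le C_a\langle b\rangle^{-K-1-\alpha-|a|}\ \text{ for all }a,\qquad g(b)\ge\epsilon\langle b\rangle^{-K-1-\alpha}. \tag{3}$$

Finite mixtures of Student densities with $\alpha$ degrees of freedom are examples. Exactly $M=\lfloor\alpha\rfloor$ moments exist, and Assumption A holds. Small compactly supported perturbations of $g$ show that the attainable moments form an open set. The exceptions in Proposition 1(a) are therefore negligible within this class.

**Theorem 2** (Failure of Identification)**.** *Consider a group model satisfying Assumption C, with $M=\lfloor\alpha\rfloor$. Suppose that either*

(a) *$LM<K$; or*

(b) *$LM=K>L$, and the factors lie in a sufficiently small ball around a point where $\nabla p$ is nonsingular.*

*Then another group model with the same $K$ and $\alpha$ gives the whole panel the same distribution conditional on $\mathfrak F$, while its factors are almost surely not a rotation of $\{f_t\}$. The ratios of its densities to the true ones can be made uniformly as close to one as desired.*

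Power-law tails make the characteristic function rough at the origin. A nonlinear change of the factors that respects its Taylor polynomial disturbs only the rough part, and the tails absorb the disturbance. Solmon (1987) develops the related link between decay and moment conditions for the Radon transform.

# 4 Estimation

## 4.1 Least Squares

Let $\widehat\theta_t$ stack the cross-sectional OLS coefficients of $x_{i,t},\dots,x_{i,t}^M$ on $c_{i,t}$.[3] The estimator is a global minimizer

$$(\widehat p,\{\widehat f_t\})\in\arg\min_{q\in\mathcal Q,\ y_t\in\Psi}\ \sum_t\|\widehat\theta_t-q(y_t)\|^2. \tag{4}$$

Given the factors, this is a polynomial regression. Given $q$, it separates across periods. It does not require following individuals over time.

[3] We set $\widehat\theta_t=0$ if the regression is singular. Otherwise we project it on a fixed ball whose interior contains $\{q(f):q\in\mathcal Q,f\in\Psi\}$.

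## 4.2 An Efficient Refinement

High sample moments are noisy. We replace them with the moments of a synthetic period, built from similar periods in the manner of Abadie et al. (2010). Similarity is measured by characteristic functions (Feuerverger and McDunnough, 1981), weighted as in Carrasco and Florens (2000).

Let $\mathbb H$ be $L^2$ of the standard normal law on $\mathbb R^{L+1}$. For $y=(c,x)$, define $\psi(y)\in\mathbb H$ by $\psi(y)(\omega)=\cos(\omega\cdot y)+\sin(\omega\cdot y)$. Let $\widehat u_t$ and $\widehat S_t$ be the sample mean and covariance operator of $\psi$ in period $t$. Split the individuals into two halves, and let $\check u_t$ be the mean over the first half. Use only the first $T'=\min(T,\lfloor N^{\log N}\rfloor)$ periods.

Fix any $n>\dim\mathcal P$ periods of interest, $t=1,\dots,n$. For each of them:

1. Among periods $s$ with $\|\check u_s-\check u_t\|\le N^{-1/3}$, choose $s_0,\dots,s_K$ to maximize the volume of the simplex with vertices $\check u_{s_k}$.
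2. For each $k$, pool the second-half observations of all periods with $\|\check u_s-\check u_{s_k}\|\le N^{-2/5}$. Let $\bar u_k$ be the pooled mean of $\psi$ and $\bar\theta_k$ the pooled OLS coefficients.
3. Choose real weights $w_k$ summing to one to minimize $\langle r,(\widehat S_t+\lambda)^{-1}r\rangle$, where $r=\widehat u_t-\sum_kw_k\bar u_k$ and $\lambda=1/\log N$. Set $\widetilde\theta_t=\sum_kw_k\bar\theta_k$.

Finally, solve (4) over $t\le n$ with $\widetilde\theta_t$ in place of $\widehat\theta_t$. Call the resulting factors $\widetilde f_t$.

# 5 Asymptotic Analysis of Factor Estimation

**Theorem 3** (Least Squares Asymptotics)**.** *Under Assumptions A–D and E(1), let $N,T\to\infty$ at any relative rate. There are sample-dependent rotations $\widehat\phi$ such that, for each $t$,*

$$\widehat p\circ\widehat\phi^{-1}-p=O_p(N^{-1/2}),\qquad \widehat\phi(\widehat f_t)-f_t=O_p(N^{-1/2}).$$

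*If E(2) also holds, the first difference is $o_p(N^{-1/2})$ and*

$$\sqrt N\big(\widehat\phi(\widehat f_t)-f_t\big)=\nabla p(f_t)^{+}\frac1{\sqrt N}\sum_i\zeta_{i,t}+o_p(1), \tag{5}$$

*where $^+$ denotes the Moore–Penrose inverse.*

The leading term is asymptotically normal given $\mathfrak F$. It is the same as if $p$ were known. The refinement does as well as if the entire distribution were known, so it is adaptive in the sense of Bickel (1982).

**Theorem 4** (Adaptive Factor Estimation)**.** *Under Assumptions A–D and F, let $N\to\infty$ with $T\ge N^{2K+2+2M/\delta}$. Then $I(f_t)$ is almost surely nonsingular, and there are rotations $\widetilde\phi$ such that, for all $t\le n$,*

$$\sqrt N\big(\widetilde\phi(\widetilde f_t)-f_t\big)=I(f_t)^{-1}\frac1{\sqrt N}\sum_i\ell_{f_t}(c_{i,t},x_{i,t})+o_p(1). \tag{6}$$

When $(c,b)$ is independent over time, $I(f_t)^{-1}$ is the Cramér–Rao bound with its law known. The exponent on $N$ is not optimized. Near the threshold, however, a polynomially long panel is unavoidable.

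**Proposition 2** (Required Panel Length)**.** *In a group model satisfying Assumptions C and D, let $L(M-1)<K$ and $\kappa>1-M/\alpha$. There is a sequence of group models, with densities within a factor of two of the true ones, whose $N\times T$ panels approach the true one in total variation. Their factors differ from every rotation of the true factors by at least $\epsilon(NT)^{-\kappa}$ in root mean square, for some $\epsilon>0$.*

Uniform $\sqrt N$ accuracy therefore requires $T$ of order at least $N^{1/(2\kappa)-1}$. As $\alpha\downarrow M$, this exponent can be taken of order $1/(\alpha-M)$, as in Theorem 4.

**Theorem 5** (All or Nothing)**.** *Consider a group model with $L<K$ and $M=\lfloor\alpha\rfloor$. Suppose Assumptions C and D hold, and the factors have a continuous density and summable strong mixing coefficients.*

(a) *If $LM<K$, the factors are not identified up to rotation, whatever the densities.*

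(b) *If $LM=K$, then for generic moments they are not identified when confined to a suitable ball.*

(c) *If $LM>K$, then for generic moments they are identified up to rotation. The efficient expansion (6) holds once $T$ exceeds a fixed power of $N$.*

# 6 Conclusion

Instruments and stable moments are substitutes in identifying latent factors, and their product must exceed the number of factors when instruments alone are too few. Under that condition, loadings need be neither persistent nor predictable.

The results have limits. Stability of higher moments is a substantive restriction, and $\dim\mathcal P$ grows quickly with $K$ and $M$. Problem (4) is nonconvex, and we analyze its global minimizer. We have not studied finite-sample performance.

# References

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association*, 105:493–505.

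Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica*, 71:135–171.

Balanov, A., Bendory, T., and Edidin, D. (2026). Group-invariant moments under tomographic projections. arXiv:2604.08330.

Basu, S. and Bresler, Y. (2000). Uniqueness of tomography with unknown view angles. *IEEE Transactions on Image Processing*, 9:1094–1106.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics*, 20:1970–1984.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics*, 10:647–671.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. *Journal of Econometrics*, 149:12–25.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16:797–834.

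Choi, J. and Yuan, M. (2025). Inferential theory for pricing errors with latent factors and firm characteristics. arXiv:2511.03076.

Fan, J., Liao, Y., and Wang, W. (2016). Projected principal component analysis in factor models. *Annals of Statistics*, 44:219–254.

Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. *Journal of the Royal Statistical Society B*, 43:20–27.

Goncharov, A. B. (1988). Integral geometry and three-dimensional reconstruction of randomly oriented identical particles from their electron microphotos. *Acta Applicandae Mathematicae*, 11:199–211.

Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Kelly, B., Pruitt, S., and Su, Y. (2020). Instrumented principal component analysis. SSRN 2983919.

Panaretos, V. M. (2009). On random tomography with unobservable projection angles. *Annals of Statistics*, 37:3272–3306.

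Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18:375–389.

Solmon, D. C. (1987). Asymptotic formulas for the dual Radon transform and applications. *Mathematische Zeitschrift*, 195:321–343.

Su, L. and Wang, X. (2017). On time-varying factor models: Estimation and testing. *Journal of Econometrics*, 198:84–101.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yao, Y., Peng, L., and Tsakiris, M. C. (2024). Unlabeled principal component analysis and matrix completion. *Journal of Machine Learning Research*, 25. arXiv:2101.09446.

# Appendix

## A Notation and Standard Facts

Positive constants $C$ and $\epsilon$ may change between lines. A set is *Zariski dense* if no nonzero polynomial vanishes on it. Sets of positive Lebesgue measure in $\mathbb R^K$ are Zariski dense. We use three standard facts.

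- **(G1)** A subset of $\mathbb C^k$ defined by polynomial equations, Boolean operations, and quantifiers is constructible (Chevalley's theorem). If it misses a nonempty Euclidean open set, it lies in a proper algebraic set.
- **(G2)** A generically injective complex polynomial map has a rational inverse on the Zariski closure of its image (Harris, 1992, Proposition 7.16).
- **(G3)** Projection does not increase the dimension of a semialgebraic set. That dimension is at most the dimension of the projection plus the largest fiber dimension (Bochnak et al., 1998).

## B Proofs of the Identification Results

### B.1 Three Lemmas

**Lemma 1.** *Under B(1)–(2),*

$$\|z\|\le C\Big(1+\max_j|p_j(z)|^{1/d_j}\Big)\quad\text{on }\mathbb C^K. \tag{7}$$

*There is a proper algebraic set $\Sigma$ such that $z\notin\Sigma$ and $p(z')=p(z)$ imply $z'=z$. Moreover, B(1)–(2) persist under small complex perturbations of the forms $\bar p$.*

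*Proof.* Consider complex polynomial maps $q$ near $\bar p$ with $\deg q_j\le d_j$. By B(1) and compactness of the sphere, $\max_j|q_j(z)|/\|z\|^{d_j}\ge\epsilon$ for $\|z\|\ge1$. So these maps satisfy (7) with a common constant.

We claim that for $q$ near $\bar p$ and $z$ near $z^*$, the equation $q(z')=q(z)$ forces $z'=z$. Otherwise there are $q^k\to\bar p$, $z_k\to z^*$, and $z_k'\ne z_k$ with $q^k(z_k')=q^k(z_k)$. The $z_k'$ are bounded by (7), so B(2) gives $z_k'\to z^*$. Dividing the equation by $\|z_k'-z_k\|$ and passing to a subsequence produces a unit null vector of $\nabla\bar p(z^*)$. This contradiction proves the claim, and with it the lemma's last statement.

The maps $q_j(z)=\rho^{-d_j}p_j(\rho z)$ converge to $\bar p$ as $\rho\to\infty$. Fixing a large $\rho$ gives (7) for $p$. It also gives an open set of points that share their image under $p$ with no other point. Now (G1) gives $\Sigma$. □

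**Lemma 2** (Rigidity)**.** *Assume B(1)–(2). Let $q$ be a real polynomial map on $\mathbb R^{K'}$ with $K'\le K$ and $\deg q_j\le d_j$. If $p(f)\in q(\mathbb R^{K'})$ for a Zariski dense set of $f$, then $K'=K$ and $q=p\circ\phi$ for a rotation $\phi$.*

*Proof.* The first part is the usual argument that a dominant map lifts to the normalization of its image.

Let $X$ be the Zariski closure of $p(\mathbb C^K)$. It has dimension $K$ by Lemma 1. The closure of $q(\mathbb C^{K'})$ is irreducible, has dimension at most $K'$, and contains $X$. Hence it equals $X$, and $K'=K$.

By (G2), $p$ has a rational inverse on a Zariski open subset of $X$. Composing it with $q$ gives a map $\phi$, holomorphic off a proper algebraic set, with $p\circ\phi=q$. By (7),

$$\|\phi(z)\|\le C\Big(1+\max_j|q_j(z)|^{1/d_j}\Big)\le C(1+\|z\|). \tag{8}$$

Riemann's extension theorem makes $\phi$ entire, and Liouville's theorem makes it affine. It is invertible because the image of $q$ has dimension $K$.

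For real $z$, $p(\overline{\phi(z)})=\overline{q(z)}=p(\phi(z))$. So $\phi(z)$ is real whenever $\phi(z)\notin\Sigma$, and $\phi$ has real coefficients. □

Let $\mathcal H$ be a linear complement in $\mathcal P$ of $\{\nabla p\,V:V\text{ affine}\}$. The map $(\varrho,h)\mapsto(p+h)\circ\varrho$, for affine $\varrho$ and $h\in\mathcal H$, has an invertible derivative at $(\mathrm{id},0)$. Thus a rotation near the identity brings every map near $p$ to the form $p+h$ with $h\in\mathcal H$ small.

**Lemma 3** (First-Order Rigidity)**.** *Under Assumption B, if $h\in\mathcal H$ and $h(f)\in\operatorname{range}\nabla p(f)$ on a Zariski dense set, then $h=0$.*

*Proof.* All minors of order $K+1$ of $[\nabla p,h]$ vanish identically. So $h=\nabla p\,V$ for a rational map $V$. By Cramer's rule, the reduced denominators of $V$ divide every $K\times K$ minor of $\nabla p$. Their leading forms then divide every such minor of $\nabla\bar p$. By B(3), $V$ is a polynomial.

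Suppose $V$ has degree $e\ge2$, with leading part $\bar V$. The terms of degree $d_j-1+e>d_j$ in $h_j$ vanish, so $\nabla\bar p\,\bar V=0$. This contradicts B(2). Hence $V$ is affine, and $h=0$ by the definition of $\mathcal H$. □

### B.2 Proofs of Theorem 1 and Corollary 1

By ergodicity, the path $\{f_t\}$ is almost surely dense in the support of $f_t$. By Assumption C it is therefore Zariski dense, and it avoids $\Sigma$. The competing model gives $q(f_t')=p(f_t)$ for a map $q$ as in Lemma 2. Hence $K'=K$ and $p(\phi(f_t'))=p(f_t)$. Lemma 1 gives $\phi(f_t')=f_t$. This proves the theorem.

For the corollary, restrict the competing model to the affine span of its factors. Each coordinate of its vector $b'$ is then a linear combination of finitely many variables $b'v(f_t')$, so $b'$ has an exponential moment. Theorem 1 applies, and after rotation $f_t'=f_t$.

For bounded $k(\cdot)$ and any $m$, the polynomials $f\mapsto\mathbb E[k(c)(bv(f))^m]$ of the two models agree along the path, and hence everywhere. All moments $\mathbb E[k(c)b^a]$ therefore agree. With exponential moments, these determine the law. □

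### B.3 Proof of Proposition 1

(a) If $K+1$ coordinates of $\bar p$ satisfy Assumption B, so does $\bar p$. Choose $K+1$ coordinates with $d_1=1$, and consider

$$\bar p_k(z)=z_k^{d_k}\quad(k\le K),\qquad \bar p_{K+1}(z)=z_1^{d_{K+1}-1}(z_1+\dots+z_K).$$

B(1) is clear. At $z^*=(1,\dots,1)$ the Jacobian has rank $K$. If $\bar p(z)=\bar p(z^*)$, then $z_1=1$, $|z_k|=1$, and $\sum_kz_k=K$. So $z=z^*$, giving B(2).

Up to nonzero constants, the minor omitting row $K+1$ is $\prod_{k=2}^Kz_k^{d_k-1}$. For $2\le k\le K$, the minor omitting row $k$ is a nonzero monomial free of $z_k$. This gives B(3).

B(1)–(2) hold near this example by Lemma 1. So does B(3), since a limit of normalized common factors would be a common factor. The forms violating Assumption B thus miss an open set, and (G1) applies.

(b) The algebraic sets $\{(z,z'):\bar p(z)=\bar p(z')\}$ decrease in $M$, so they are eventually constant. We may therefore use all moments. B(1) makes the fibers of $\bar p$ finite, so the Jacobian has rank $K$ almost everywhere. It suffices to prove B(1), and uniqueness for almost every $z$.

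In case (i), let $\varphi_k(s)=\mathbb Ee^{s\beta_k}$. Equality of all moments means

$$\prod_k\varphi_k(sz_k)=\prod_k\varphi_k(sz_k')\quad\text{for all }s\in\mathbb C.$$

Each $\varphi_k$ is entire of exponential type and is not an exponential. By Hadamard's factorization theorem it has a zero. Taking $z'=0$ gives B(1).

Let $\Lambda$ be the countable multiplicative group generated by all zeros of the $\varphi_k$. For almost every $z$, the cosets $\Lambda/z_k$ are distinct. The zeros of each factor on the right lie in a single coset. The factors can therefore be paired off, with the same zeros and multiplicities.

For a pair $(k,l)$, Hadamard's theorem gives $\varphi_k(s)=e^{as}\varphi_l(\rho s)$ with $\rho=z_l'/z_k$. Comparing variances and then means shows that $\rho$ and $a$ are real. So $\beta_k$ has the law of $a+\rho\beta_l$. The hypothesis forces $l=k$ and $\rho=1$.

In case (ii), let the rows of $B$ be the values of $\beta$. Moments determine the finitely supported law of $\beta z$, which gives B(1). For almost every $z$ the entries of $Bz$ are distinct. Equal moments then imply $Bz=\Pi Bz'$ for a probability-preserving permutation matrix $\Pi$. Outside finitely many proper subspaces of $z$, this requires $\Pi B=BR$ for some $R$. Hence $R=\mathbb I$ and $z'=z$. □

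### B.4 Deforming a Density with Power-Law Tails

**Lemma 4.** *Let the density $g$ satisfy the upper bounds in (3) for a non-integer $\alpha>0$. For $1\le m\le M=\lfloor\alpha\rfloor$, put $\pi_m(f)=\int(bv(f))^mg(b)\,db$, and let $h_m$ be a real polynomial of degree at most $m$. Let $\phi_s:\mathbb R^K\to\mathbb R^K$ be smooth in $(s,f)$, with $\phi_0=\mathrm{id}$ and $\phi_s=\mathrm{id}$ outside a fixed compact set.*

*For small $s$ there is a real function $g_s$ with integral one and*

$$|\partial^a(g_s-g)(b)|\le C_a|s|\langle b\rangle^{-K-1-\alpha-|a|}. \tag{9}$$

*At every $f$ with $(\pi_m+sh_m)(f)=\pi_m(\phi_s(f))$ for all $m\le M$, the image of $g_s$ under $b\mapsto bv(f)$ equals the image of $g$ under $b\mapsto bv(\phi_s(f))$.*

*Proof.* Let $\chi$ be a smooth even cutoff on $\mathbb R^{K+1}$, with values in $[0,1]$, equal to one on the unit ball and zero outside radius two. Let $\mathcal R$ consist of smooth functions on $\mathbb R^{K+1}\setminus\{0\}$ with

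$$|\partial^ar(\xi)|\le C_{a,k}\|\xi\|^{\alpha-|a|}\langle\xi\rangle^{-k}\quad\text{for all }a,k.$$

Let $\widehat g(\xi)=\int e^{ib\xi}g(b)\,db$, and let $P$ be its Taylor polynomial of degree $M$ at zero.

**Step 1: $r=\widehat g-\chi P$ belongs to $\mathcal R$.** A smooth dyadic partition of $g$ gives

$$\widehat g(\xi)=\sum_{j\ge0}2^{-j\alpha}\widehat G_j(2^j\xi),$$

where the $G_j$ have a common compact support and, by (3), uniformly bounded derivatives. The $\widehat G_j$ are thus bounded in the Schwartz space. This gives the required bounds for $\|\xi\|\ge1$.

Let $R_j$ be $\widehat G_j$ minus its Taylor polynomial of degree $M$. Then

$$|\partial^aR_j(y)|\le C_a\|y\|^{-|a|}\min(\|y\|^{M+1},\|y\|^M).$$

For $\|\xi\|\le1$ we have $r(\xi)=\sum_j2^{-j\alpha}R_j(2^j\xi)$. Split the sum at $2^j\|\xi\|=1$. Because $M<\alpha<M+1$, both parts are bounded by geometric series, and $|\partial^ar(\xi)|\le C_a\|\xi\|^{\alpha-|a|}$.

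**Step 2: inverse transforms.** The inverse Fourier transform of any $r\in\mathcal R$ is $O(\langle b\rangle^{-K-1-\alpha})$, with a constant depending on finitely many $C_{a,k}$. It is bounded because $r$ is integrable. For $\|b\|\ge1$, the part $\chi(\|b\|\xi)r(\xi)$ contributes at most

$$C\int_{\|\xi\|\le2/\|b\|}\|\xi\|^\alpha d\xi.$$

After $k>K+1+\alpha$ integrations by parts, the remainder contributes at most

$$C\|b\|^{-k}\int_{\|\xi\|\ge1/\|b\|}\|\xi\|^{\alpha-k}d\xi.$$

Both have the stated order. Applying this to $\xi^ar(\xi)$, with $\alpha+|a|$ in place of $\alpha$, bounds the derivatives.

**Step 3: construction.** For $\xi=(\xi_0,\xi')$, define

$$\Phi_s(\xi)=\big(\xi_0,\ \xi_0\phi_s(\xi'/\xi_0)\big),\qquad P_s(\xi)=1+\sum_{m=1}^M\frac{(i\xi_0)^m}{m!}(\pi_m+sh_m)(\xi'/\xi_0).$$

The map $\Phi_s$ is the identity on a cone around $\{\xi_0=0\}$. It is smooth off the origin, odd, and homogeneous of degree one, and $\|\Phi_s(\xi)\|$ is comparable to $\|\xi\|$. The function $P_s$ is a polynomial, and $P_0=P$. Set

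$$\gamma_s=(\chi\circ\Phi_s)P_s+r\circ\Phi_s,$$

so that $\gamma_0=\widehat g$. The $s$-derivative of the first term is smooth, with uniformly bounded support and derivatives. By the chain rule, the $s$-derivative of the second lies in $\mathcal R$ with uniform constants. Step 2 gives (9) for the inverse transform $g_s$ of $\gamma_s$. It is real because $\gamma_s(-\xi)=\overline{\gamma_s(\xi)}$, and its integral is $\gamma_s(0)=1$.

At a point $f$ as in the statement, $P_s=P\circ\Phi_s$ on the line through $v(f)$. Thus $\gamma_s(yv(f))=\widehat g(yv(\phi_s(f)))$ for all real $y$. These are the Fourier transforms of the two images. □

### B.5 Proofs of Theorem 2 and Proposition 2

In each case of the theorem, we find diffeomorphisms $\phi_s$ as in Lemma 4 and $h\in\mathcal P$ such that

$$(p+sh)(f_t')=p(f_t),\qquad f_t'=\phi_s^{-1}(f_t).$$

Apply Lemma 4 in every group. By (3) and (9), $|g_s/g-1|\le C|s|$, and $g_s$ is a density satisfying (3) for small $s$. The pairs $(c_{i,t},x_{i,t})$ have the same conditional law in both models. They are conditionally independent, so the whole panels do too. It remains to choose $\phi_s$ not affine on the support of $f_t'$, since the path is almost surely dense in that support.

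(a) Take a point $f^\circ$ in the support of $f_t$ at which $\nabla p$ has its maximal rank. Nearby, its kernel has constant positive dimension. So there is a smooth vector field $V$ with $\nabla p\,V=0$ and $V(f^\circ)\ne0$, supported in a ball of probability less than one. Its flow $\phi_s$ preserves $p$, and we take $h=0$. The flow moves $f^\circ$ but fixes a subset of the support with positive Lebesgue measure. No affine map does both.

(b) Here $M\ge2$, so $\dim\mathcal P>K(K+1)$. Choose $h$ with $(\nabla p)^{-1}h$ not affine. Near the given point, define $\phi_s=p^{-1}\circ(p+sh)$. Its $s$-derivative at zero is not affine, so neither is $\phi_s$ for small $s\ne0$. Being real analytic, it is not affine on any set of positive measure. Multiply $\phi_s-\mathrm{id}$ by a cutoff equal to one on a neighborhood of the factors' ball. For small $s$ this gives the required diffeomorphism. □

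For Proposition 2, choose $\alpha'\in(M-1,M)$ with $\kappa>1-\alpha'/\alpha$. Take the flow from (a), preserving only the first $M-1$ moments in each group. Apply Lemma 4 with $\alpha'$ and $h=0$.

Put $R=(\epsilon/s)^{1/(\alpha-\alpha')}$. For small $\epsilon$, (3) and (9) give $|\chi(b/R)(g_s-g)|\le g/4$. Normalizing $g+\chi(b/R)(g_s-g)$ produces a density that satisfies (3) and is within a factor of two of $g$. Its $L^1$ distance from $g_s$ is at most

$$CsR^{-\alpha'}\le Cs^{\alpha/(\alpha-\alpha')}.$$

With $s=(NT)^{-\kappa}$, the panels differ in total variation by at most $CNTs^{\alpha/(\alpha-\alpha')}\to0$. Finally, $f_t'=f_t-sV(f_t)+O(s^2)$, and $V$ is at positive mean-square distance from the affine maps. □

## C Proofs of the Asymptotic Results

Call $f$ *regular* if $f\notin\Sigma$, $\nabla p(f)$ has rank $K$, and $f$ is interior to the convex hull of the factors' support. The regular points form an open set of probability one. For a compact set $G$ of regular points and $y$ in a bounded set, compactness gives

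$$\|p(y)-p(f)\|\ge\epsilon\|y-f\|,\qquad f\in G. \tag{10}$$

Let $\Pi_f$ be the orthogonal projection on the complement of $\operatorname{range}\nabla p(f)$.

### C.1 Proof of Theorem 3

**Step 1: the first stage.** Put $Z_t=\sqrt N(\widehat\theta_t-\theta_t)$ and $\bar Z_t=N^{-1/2}\sum_i\zeta_{i,t}$. The OLS formula gives $Z_t-\bar Z_t=o_p(1)$. The summands of $\bar Z_t$ are square integrable and conditionally i.i.d. with mean zero, so $\|\bar Z_t\|^2$ is uniformly integrable.

When the sample second moment of $c$ is at least $\Omega_t/2$, we have $\|Z_t\|\le C\|\bar Z_t\|$. The opposite event has exponentially small probability, and always $\|Z_t\|^2\le CN$. Hence $\mathbb E\|Z_t-\bar Z_t\|^2\to0$, uniformly in $t$ by stationarity.

**Step 2: consistency.** Let $Q_T(q)=T^{-1}\sum_t\operatorname{dist}^2(p(f_t),q(\Psi))$. Comparing the minimizer of (4) with the truth gives

$$Q_T(\widehat p)\le\frac4{NT}\sum_t\|Z_t\|^2=O_p(N^{-1}). \tag{11}$$

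By the ergodic theorem and equicontinuity, $Q_T$ converges uniformly on $\mathcal Q$ to its expectation.

By Lemmas 1 and 2, each zero of the limit is $p\circ\phi$, where $\phi(\Psi)$ contains the support and hence its convex hull. The affine maps with this containment and with $p\circ\phi\in\mathcal Q$ form a compact set of rotations, by (8). Using the remark before Lemma 3, we obtain rotations $\widehat\phi$ approaching this set such that

$$\widehat p\circ\widehat\phi^{-1}=p+h,\qquad h\in\mathcal H,\qquad h=o_p(1).$$

**Step 3: local expansion.** Fix a compact set $G$ of regular points with positive probability. With probability tending to one, $\widehat\phi(\Psi)$ lies in a fixed ball and contains a fixed neighborhood of $G$.

For $f\in G$, consider minimizing $\|p(f)+e-(p+h)(y)\|^2$ over $y$ in such a domain, with $\rho=\|e\|+\|h\|$ small. By (10), a minimizer is within $C\rho$ of $f$. Taylor expansion gives, uniformly in $f\in G$,

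$$\text{minimum}=\|\Pi_f(e-h(f))\|^2+O(\rho^3),\qquad y-f=\nabla p(f)^+(e-h(f))+O(\rho^{3/2}). \tag{12}$$

By Lemma 3, $\|h\|_G^2=\mathbb E[1_G(f_t)\|\Pi_{f_t}h(f_t)\|^2]$ is a positive definite quadratic form on $\mathcal H$. Its sample counterpart converges to it.

Use (12) with $e=0$. With probability tending to one, $Q_T(\widehat p)\ge\epsilon\|h\|^2$. So (11) gives $h=O_p(N^{-1/2})$. Now (12) gives the rate for the factor on $\{f_t\in G\}$, an event whose probability can be made arbitrarily close to one.

**Step 4: the error in $p$ is negligible.** Put $H=\sqrt Nh$ and $1_t=1\{f_t\in G,\ \|Z_t\|\le N^{1/8}\}$. The minimized criterion at $\widehat p$ is no larger than at $p$. Apply (12) to both when $1_t=1$. In the other periods, bound the first below by zero and evaluate the second at $f_t$. This gives

$$\frac1T\sum_t1_t\|\Pi_{f_t}(Z_t-H(f_t))\|^2\le\frac1T\sum_t1_t\|\Pi_{f_t}Z_t\|^2+\frac1T\sum_t(1-1_t)\|Z_t\|^2+o_p(1).$$

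Expand the square. By Step 1 and $H=O_p(1)$,

$$\|H\|_G^2\le\frac2T\sum_t1_G(f_t)H(f_t)^\top\Pi_{f_t}\bar Z_t+\frac1T\sum_t1_{G^c}(f_t)\|\bar Z_t\|^2+o_p(1).$$

Write $H$ in a fixed basis of $\mathcal H$. For each basis element, the first average has vanishing second moment by E(2). So that term is $o_p(1)$.

The second average has mean $\mathbb E[1_{G^c}(f_t)\|\zeta_{i,t}\|^2]$, which tends to zero as $G$ grows. Since $\|\cdot\|_G$ increases with $G$, we conclude that $H=o_p(1)$. Then (12) gives (5). □

### C.2 Proof of Theorem 4

Let $u(f)=\int\psi\,dP_f$ and $\tau=N^{-1/3}$. Fix $t\le n$. It suffices to work on $\{f_t\in G\}$, where $G$ is a compact set of regular points at which the factor density is positive. Let $G'$ be a compact neighborhood of $G$ with the same properties.

**Step 1: geometry.** Since $\mathbb E\|b\|^2<\infty$, $u$ has bounded second derivatives. By uniqueness of Fourier transforms, $u(y)=u(f)$ implies $P_y=P_f$, and so $p(y)=p(f)$. Likewise, $\nabla u(f)a=0$ implies $\mathbb E[\beta a\,|\,c,bv(f)]=0$, and so $\nabla p(f)a=0$. Thus $\nabla u$ is injective on $G'$, and (10) holds for $u$ on $G'$.

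**Step 2: the pools.** The bounded differences inequality and a union bound give

$$\max_{s\le T'}\|\check u_s-u(f_s)\|\le N^{-0.45}$$

with probability tending to one.

Cover $G'$ with $O(N^{K/2})$ cubes of diameter $N^{-1/2}$. The number of periods with $f_s$ in a given cube has mean at least $\epsilon T'N^{-K/2}$. By mixing, its variance is at most $CT'$. By Chebyshev's inequality, all counts exceed half their means, except with probability $O(N^{3K/2}/T')=o(1)$.

On these events, Step 1 has three consequences:

- Each $f_{s_k}$ is within $C\tau$ of $f_t$.
- The chosen simplex has volume at least $\epsilon\tau^K$. Indeed, there are periods within $N^{-1/2}$ of $f_t$ and of its shifts by $\epsilon\tau$ along each axis.
- Pool $k$ contains $n_k\ge\epsilon T'N^{-K/2}$ periods, all with factors within $CN^{-2/5}$ of $f_{s_k}$.

Given the factors and the first half, the pools are fixed. Truncate the entries of $c^\top x^m$ at $B=N^{M/\delta}$. By F(1)–(2), their pooled averages differ from their conditional means by

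$$O_p\big(B^{-\delta/M}+Bn_k^{-1/2}\big)=O_p(N^{-1}).$$

The same bound holds for the bounded variables $c^\top c$ and $\psi$.

Let $\Delta_k$ be the mean of $f_s-f_t$ over pool $k$, and let $D=\nabla u(f_t)$. Then

$$\bar u_k=u(f_t)+D\Delta_k+O_p(\tau^2),\qquad \bar\theta_k=p(f_t)+\nabla p(f_t)\Delta_k+O_p(\tau^2). \tag{13}$$

Also $\check u_{s_k}=u(f_t)+D\Delta_k+o(\tau)$. So the $\Delta_k$ are $O(\tau)$ and span a simplex of volume at least $\epsilon\tau^K$.

**Step 3: the weights.** Parametrize the weights by $a=\sum_kw_k\Delta_k$. The weights are affine in $a$, with $\|w\|\le C(1+\|a\|/\tau)$. By (13),

$$\sum_kw_k\bar u_k=u(f_t)+O_p(\tau^2)+(D+O_p(\tau))a,$$

where the remainders do not depend on $a$.

Let $S$ be the covariance operator of $\psi$ under $P_{f_t}$, and put $W=(S+\lambda)^{-1}$. The spectra of $W$ and of its estimate lie in $[1/3,\log N]$. The two operators differ by $O_p(N^{-1/2}\log^2N)$. The weighted least squares formula therefore gives

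$$\widehat a=(D^*WD)^{-1}D^*W(\widehat u_t-u(f_t))+o_p(N^{-1/2}). \tag{14}$$

**Step 4: efficiency.** Define $U$ from $\mathbb H$ to the mean-zero functions in $L^2(P_{f_t})$ by $Uy=\langle y,\psi-u(f_t)\rangle$. Then $S=U^*U$. Differentiability in quadratic mean gives $D=U^*\ell_{f_t}$, column by column. Since $D$ is injective, $I(f_t)$ is nonsingular.

By uniqueness of Fourier transforms, $U^*$ is injective. The spectral theorem gives, as $\lambda\to0$,

$$D^*W(\psi-u(f_t))=UU^*(UU^*+\lambda)^{-1}\ell_{f_t}\to\ell_{f_t}\quad\text{in }L^2(P_{f_t}).$$

Taking inner products with $\ell_{f_t}$ gives $D^*WD\to I(f_t)$. Define

$$f_t^*=f_t+I(f_t)^{-1}\frac1N\sum_i\ell_{f_t}(c_{i,t},x_{i,t}).$$

By (14), $f_t+\widehat a=f_t^*+o_p(N^{-1/2})$. The weights are then $O_p(1)$, and (13) yields

$$\widetilde\theta_t=p(f_t^*)+o_p(N^{-1/2}). \tag{15}$$

**Step 5: $n$ periods suffice for rigidity.** For $q\in\mathcal P$, let $Y_q=\{f:p(f)\in q(\mathbb R^K)\}$. By Lemma 2, this semialgebraic set has dimension below $K$ unless $q=p\circ\phi$ for a rotation $\phi$.

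Consider the tuples $(q,f_1,\dots,f_n)$ with $q$ not of that form and every $f_t\in Y_q$. By (G3), they form a set of dimension at most

$$\dim\mathcal P+n(K-1)<nK.$$

Its projection on $(f_1,\dots,f_n)$ has measure zero. Almost surely, then, every exact fit to $p(f_1),\dots,p(f_n)$ is a rotation of the truth.

The same count with Lemma 3 shows that, almost surely, no nonzero $h\in\mathcal H$ has $h(f_t)\in\operatorname{range}\nabla p(f_t)$ for all $t\le n$. Consequently the map

$$(h,y_1,\dots,y_n)\mapsto\big((p+h)(y_t)\big)_{t\le n} \tag{16}$$

has an injective derivative at the truth, and is bi-Lipschitz nearby.

**Step 6: conclusion.** The point $(p,\{f_t^*\})$ is feasible with probability tending to one. By (15), the fitted values are within $o_p(N^{-1/2})$ of $p(f_t^*)$. Compactness and Step 5 give rotations $\widetilde\phi$ that bring the solution to the form $(p+h,\{y_t\})$, with $h\in\mathcal H$, converging to the truth. The bi-Lipschitz property of (16) gives $\widetilde\phi(\widetilde f_t)=y_t=f_t^*+o_p(N^{-1/2})$. This is (6). □

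### C.3 Proof of Theorem 5

Parts (a) and (b) follow from Theorem 2. For (b), the example $\bar p_j=z_j^{d_j}$ shows that $\det\nabla p$ is generically not the zero polynomial.

For (c), we have $M\ge2$, and F(2) holds for any $\delta<\alpha-M$. Within a group, $x$ has density $g_f(x)=\int g(x-\beta f,\beta)\,d\beta$. By (3), $\|\beta\|\,|\partial_\mu g|\le Cg$, so $\|\nabla_fg_f\|\le Cg_f$. The density is positive and continuously differentiable in $f$, with a bounded score and hence continuous information. This implies differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). Proposition 1(a) and Theorems 1 and 4 now apply. □
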